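# POLYLOGARITHMICALLY MANY FROZEN FEATURES SUFFICE FOR BAYESIAN OPTIMIZATION OF MATÉRN PROCESSES ON FIXED-DIMENSIONAL GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-feature surrogates make Bayesian optimization cheap to update, but the standard guarantees for frozen features pay for approximation error in every round. We show that this cost can be avoided when the objective is drawn from a known Gaussian process prior on a finite domain and observed with Gaussian noise. For any kernel, $\tilde O(\Gamma^2)$ random features fixed before the first query reproduce the exact posterior mean and standard deviation at every candidate, up to a small fraction of that standard deviation. This holds with high probability under any adaptive policy, as long as the information gain of the queries actually made is at most $\Gamma$.

For Matérn-type priors of any smoothness $\nu>0$, in fixed dimension and on any subset of a polynomially fine grid, we give every frequency octave the same number of random Fourier features. With $\operatorname{polylog}T$ features in total, upper confidence bound (UCB) acquisition with its usual width has cumulative regret $\sqrt t\,\operatorname{polylog}T$ at all times $t\le T$, with high probability.

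On fine periodic grids, the allocation matters. For $\nu<2$, UCB with standard widths fails this guarantee on leading eigenfunctions and on ordinary random Fourier features, for every feature count between a constant and a fixed power of $T$. For $\nu>2$, polylogarithmically many leading eigenfunctions suffice at any fixed confidence level.

## 1 INTRODUCTION

Bayesian optimization (BO) chooses expensive evaluations by consulting a Gaussian process (GP) posterior, whose cost grows as observations accumulate. Replacing the kernel by $r$ frozen features removes this growth. The surrogate becomes a Bayesian linear regression, an update takes $O(r^2)$ operations, and past responses can be discarded.

Multiverse Bayesian Optimization (MvBO; Anonymous, 2027) builds such a surrogate from several kernels, called worlds, and reserves features for each. Its main guarantee assumes that the objective is drawn from the finite-feature model. Otherwise, its analysis enlarges the confidence width and incurs an error of order $\epsilon\sqrt r$, where $\epsilon$ is the uniform approximation error. For Matérn kernels, $\epsilon$ decays only polynomially in $r$, so polynomial convergence in the horizon $T$ appears to require polynomially many features.

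The MvBO experiments suggest that this account is incomplete. Some surrogates optimize well although their nominal 95% intervals cover fewer than 10% of the queried values. Reserving features for a weak world can also improve the search while worsening the kernel approximation (Anonymous, 2027, Tables 5, 7 and 8). How many frozen features does optimization really need, and how should they be divided among worlds?

We answer by requiring accuracy of the *posterior*, in place of accuracy of the function. A successful search learns fine detail in only a few places. Those places are unknown in advance, but one small random feature map can serve all possible choices of them. Our contributions concern objectives drawn from the full GP prior:

- We prove that, for any kernel on a finite domain, $\tilde O(\Gamma^2)$ frozen features reproduce the pointwise posterior along any adaptive search whose realized information gain is at most $\Gamma$ (Theorem 1).
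- For Matérn-type priors on polynomially fine grids in fixed dimension, we prove that equal allocation across octaves gives $\tilde O(\sqrt T)$ regret with $\operatorname{polylog}T$ features. The acquisition rule and its width are unchanged (Theorem 2).
- On fine periodic grids, we establish a threshold at $\nu=2$ for truncating the summed kernel. Below it, UCB with standard widths fails the corresponding anytime guarantee even with a small power of $T$ features. Above it, polylogarithmically many suffice at fixed confidence (Theorems 3 and 4).

## 2 PRELIMINARIES

**Bayesian optimization.** Let $\mathcal X$ contain $N\ge2$ points. A policy chooses $x_t$ and observes $y_t=f(x_t)+\varepsilon_t$, with noise variance $\lambda>0$. Let $x^*$ maximize $f$, and write $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. Cumulative and best-query regret are

$$R_t=\sum_{i\le t}\Delta(x_i),\qquad s_t=\min_{i\le t}\Delta(x_i).$$

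For a kernel $k$, let $K$ be its matrix on $\mathcal X$ and $K_t$ its matrix on $x_1,\dots,x_t$. The exact posterior mean and standard deviation are $\mu_t$ and $\sigma_t$.

**Information gain.** The realized information gain is

$$I_t=\tfrac12\log\det(\mathbf I+K_t/\lambda)=\tfrac12\sum_{i\le t}\log\bigl(1+\sigma_{i-1}^2(x_i)/\lambda\bigr).\tag{1}$$

Its maximum over query sequences is the usual $\gamma_t$ (Srinivas et al., 2010), which grows polynomially for Matérn kernels on fine grids.

**Finite-dimensional features.** A map $\phi:\mathcal X\to\mathbb R^r$ with a standard Gaussian coefficient prior induces the kernel $\tilde k(x,x')=\phi(x)^\top\phi(x')$. Put $V_t=\lambda\mathbf I+\sum_{i\le t}\phi(x_i)\phi(x_i)^\top$ and $\hat\theta_t=V_t^{-1}\sum_{i\le t}\phi(x_i)y_i$. The surrogate posterior is

$$\tilde\mu_t(x)=\hat\theta_t^\top\phi(x),\qquad\tilde\sigma_t^2(x)=\lambda\,\phi(x)^\top V_t^{-1}\phi(x).\tag{2}$$

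Every feature map below is frozen and independent of the objective and the noise. We write $|\cdot|$ for the Euclidean norm.

## 3 A MULTIVERSE WITH ONE WORLD PER OCTAVE

### 3.1 Kernel Worlds and Their Joint Representation

Suppose $\mathcal X$ lies in a grid of spacing $1/n$ and

$$k(x,x')=\int e^{2\pi\mathrm i\,\omega\cdot(x-x')}\,S(d\omega)$$

for a symmetric measure $S$. With $M=\lceil\log_2n\rceil$, partition the frequencies into

$$O_0=\{|\omega|<1\},\quad O_m=\{2^{m-1}\le|\omega|<2^m\}\ \ (1\le m<M),\quad O_M=\{|\omega|\ge2^{M-1}\}.$$

Restricting $S$ to $O_m$ defines world $m$, and the worlds sum to $k$. For each world, independently draw $q$ frequencies $\omega_{mj}$ from $S$ conditioned on $O_m$. The **octave map** is

$$\phi(x)=\Bigl[\sqrt{S(O_m)/q}\,\bigl(\cos2\pi\omega_{mj}\cdot x,\ \sin2\pi\omega_{mj}\cdot x\bigr)\Bigr]_{0\le m\le M,\ 1\le j\le q}.\tag{3}$$

It has $r=2q(M+1)$ coordinates. This is an MvBO representation with random Fourier features (Rahimi & Recht, 2007) and equal allocation, even though the worlds' variances differ greatly.

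For an arbitrary kernel, we also use the **sample-path map** $\phi=r^{-1/2}(g_1,\dots,g_r)$, where the $g_j$ are independent draws from $\mathrm{GP}(0,k)$.

### 3.2 The Full Loop

**Algorithm 1: UCB with frozen features**

1. Fix $\phi$ and set $\beta_t=2\log(Nt^2\pi^2/(6\delta))$.
2. For $t=1,\dots,T$, query a maximizer of $\tilde\mu_{t-1}+\sqrt{\beta_t}\,\tilde\sigma_{t-1}$ over $\mathcal X$ and update Eq. (2).

This is the width that MvBO uses for a well-specified model. Its *no-repeat version* maximizes over unqueried points only, for $T\le N$.

## 4 REGRET ANALYSIS

### 4.1 Assumptions

**Assumption 1 (Full prior and noise).** *The objective is $f\sim\mathrm{GP}(0,k)$ for a known kernel with $k(x,x)\le1$. The noise is i.i.d. $\mathcal N(0,\lambda)$ and independent of $f$, and $\lambda$ is known.*

**Assumption 2 (Matérn-type spectrum).** *The domain is a subset of $\{0,1/n,\dots,1-1/n\}^d$. For some $\nu,c_0,C_0>0$,*

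$$S(d\omega)\ge c_0(1+|\omega|)^{-2\nu-d}\,d\omega,\qquad S(|\omega|\ge R)\le C_0R^{-2\nu}\quad(R\ge1).\tag{4}$$

*Frequencies range over $\mathbb R^d$, with $d\omega$ Lebesgue measure, or over $\mathbb Z^d$, with $d\omega$ counting measure. We call the second case periodic and measure its distances on the unit torus.*

After normalization, Assumption 2 covers any finite sum of Matérn, squared exponential and rational quadratic kernels that includes a Matérn term, with arbitrary fixed lengthscales per coordinate. Then $\nu$ is the smallest smoothness in the sum.

Throughout, $n,T\ge2$, $0<\delta\le1/2$ and $L=\log(nT/\delta)$. Unless called absolute, the constants $c,C$ depend only on $d,\nu,c_0,C_0,\lambda$ and may change between occurrences.

### 4.2 Frozen Features Reproduce the Posterior

**Theorem 1 (Posterior accuracy along adaptive searches).** *Let Assumption 1 hold, let $\Gamma\ge1$ and $0<\alpha\le1$, and put $\ell=\log(5N/\delta)$. Use either*

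*(a) the sample-path map with $r\ge C\Gamma^2\ell^2/\alpha^2$, where $C$ is absolute, or*

*(b) under Assumption 2, the octave map with $q\ge C\Gamma^3\ell^2/\alpha^2$.*

*Run any adaptive policy, which may depend on the features. With probability at least $1-2\delta$, for every $t$ with $I_t\le\Gamma$ and every $x\in\mathcal X$,*

$$|\tilde\mu_t(x)-\mu_t(x)|\le\alpha\sigma_t(x),\qquad|\tilde\sigma_t(x)-\sigma_t(x)|\le\alpha\sigma_t(x).\tag{5}$$

*Proof sketch.* Both maps nearly preserve the prior variance of every linear combination of $O(\Gamma)$ function values. When $I_t\le\Gamma$, each prediction residual is an average of such combinations, which controls the variances. The difference of the means is then controlled by martingales in the exact GP's innovations. Appendix A.1 gives the full proof.

The feature count involves neither $\gamma_T$ nor the approximation error of $f$. Some dependence on $\Gamma$ is unavoidable. If $\tilde\sigma\ge\sigma/2$ along a search, then Eq. (1) and the finite-rank information bound give $I_t=O(r\log t)$ for bounded features.

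### 4.3 Information Gain and Regret

**Lemma 1 (An optimistic search gathers little information).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$ over $f$. For every $b\ge1$, every $t\le T$ and every query sequence satisfying*

$$\Delta(x_i)\le b\max\{\sigma_{i-1}(x_i),T^{-1/2}\}\qquad(i\le t),\tag{6}$$

*we have $I_t\le CL^3(b^2L)^{d/(2\nu)}$.*

**Theorem 2 (Polylogarithmically many features suffice).** *Under Assumptions 1 and 2, run Algorithm 1 with the octave map and $q=\lceil CL^{13+3d/\nu}\rceil$, so that $r=O(L^{14+3d/\nu})$. With probability at least $1-5\delta$,*

$$R_t\le CL^{2+d/(2\nu)}\sqrt t\qquad\text{for all }t\le T.\tag{7}$$

*With the same probability, the no-repeat version satisfies $s_t\le CL^{2+d/(2\nu)}/\sqrt t$ for all $t\le T$.*

*Proof sketch.* While the information gain is small, Theorem 1 makes the surrogate's confidence intervals valid. Valid intervals imply Eq. (6), so Lemma 1 keeps the information gain small for another round. Appendices A.2 and A.3 give both proofs.

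The features in Theorem 2 approximate the objective poorly. On the full periodic grid, the $j$th largest eigenvalue of $K/N$ is at least $cj^{-1-2\nu/d}$. If $N\ge2r$, every fixed $r$-dimensional space therefore leaves mean squared error at least $cr^{-2\nu/d}$. For polynomial $n$ and fixed $\delta$, this error is at least $1/\operatorname{polylog}T$, while the average regret is $\tilde O(T^{-1/2})$.

### 4.4 Separate Allocation Versus Truncating the Sum

We now consider the periodic case. A **Mercer truncation** restricts $S$ to a symmetric set of $r$ frequencies of largest mass. It keeps the leading eigenfunctions of the summed kernel. **Ordinary random Fourier features** draw $r/2$ frequencies from normalized $S$, so worlds receive features in proportion to their variance.

Call $\phi$ **$P$-regular** if:

- $r\le P$;
- $\phi$ is twice continuously differentiable on the torus, and $\phi$ and its partial derivatives of order at most two have norm at most $P$;
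- each of $1$, $\cos2\pi x^{(j)}$ and $\sin2\pi x^{(j)}$, for $j\le d$, equals $\theta^\top\phi$ for some $|\theta|\le P$.

**Theorem 3 (Regular features fail below smoothness two).** *Let Assumptions 1 and 2 hold on the full periodic grid, with $\nu<2$ and $T\le n\le T^{O(1)}$. There is $\eta=\eta(\nu)>0$ with the following property. Run Algorithm 1 with any $T^\eta$-regular map and any deterministic widths $1\le\beta_t\le T^\eta$. With probability tending to one as $T\to\infty$, uniformly over these choices,*

$$\max_{t\le T}R_t/\sqrt t>T^\eta.\tag{8}$$

*Proof sketch.* A rough objective has a sharp peak, so low regret forces the queries into a small neighborhood. Such queries leave the surrogate's slope uncertain. They also cannot give its mean enough curvature to offset that uncertainty, so UCB would prefer a different point. Appendix A.4 gives the full proof.

**Corollary 1.** *In the setting of Theorem 3, there are constants $r_0,\eta'>0$ such that the following holds whenever $r_0\le r\le T^{\eta'}$. Equation (8) holds with probability $1-o(1)$ for a Mercer truncation, and with probability at least $0.9-o(1)$ for ordinary random Fourier features.*

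**Theorem 4 (Truncation succeeds above smoothness two).** *Let Assumptions 1 and 2 hold in the periodic case, with $\nu>2$. Algorithm 1 with a Mercer truncation of rank $r\ge(L/\delta)^C$ satisfies Eq. (7) with probability at least $1-5\delta$.*

Appendix A.5 proves the last two statements. The periodic Matérn-$5/2$ kernel can thus be truncated to polylogarithmic rank at fixed confidence. For Matérn-$3/2$, the same feature budget succeeds when spread evenly over octaves and fails when spent on leading eigenfunctions.

## 5 RELATED WORK

**Finite features and BO guarantees.** Quadrature features (Mutný & Krause, 2018) and greedy bases (Takemori & Sato, 2021) control approximation over the whole domain. For Matérn kernels, that approach needs polynomially many features. The closest precedent for Theorem 1 is Calandriello et al. (2019), whose dictionary scales with the effective dimension of the realized queries. It is resampled from the stored history, whereas our features are chosen before any query. Their dependence on this dimension is nearly linear and ours is quadratic.

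**Misspecification.** Worst-case analyses retain a term proportional to the approximation error (Lattimore et al., 2020; Bogunovic & Krause, 2021), which Maran & Szepesvári (2026) sharpen for kernel methods. Liu et al. (2023) remove this term when each action's error is a small fraction of its gap. The proof of Theorem 4 uses their idea.

**Localization.** With the exact GP, $\tilde O(\sqrt T)$ regret was proved for smooth one-dimensional priors by Scarlett (2018), and for Matérn priors with $2\nu+d\le\nu^2$ by Iwazaki (2025), who also bounds realized information gain. Counting near-optimal cells appears in Grill et al. (2018) and in *Posterior-Width UCB* (2026). Lemma 1 follows this line of reasoning. Our contribution is what it implies for the size of the surrogate.

**Kernel sketches.** Oblivious embeddings for a fixed data set are well understood (Cohen et al., 2016). Avron et al. (2017) oversample high frequencies using leverage scores, and Erdélyi et al. (2020) obtain oblivious sampling distributions from bounds on sparse exponential sums. Our analysis of Eq. (3) uses that idea. We also use the net argument of Baraniuk et al. (2008), determinantal column selection (Dereziński et al., 2020) and Maurey's sampling method (Pisier, 1981). The additional difficulty here is that the queries depend on both the sketch and the responses.

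## 6 CONCLUSION

Under a known GP prior on a finite domain, a frozen surrogate needs only polynomially many features in the information gathered during the search, up to logarithmic factors. For Matérn-type priors on polynomially fine grids in fixed dimension, this number is polylogarithmic in the horizon. For rough periodic priors, low-variance worlds matter: equal allocation succeeds at feature counts where allocation by variance or eigenvalue provably fails.

## LIMITATIONS AND FUTURE WORK

The exponents of $L$ are large and grow with $d/\nu$, so the results do not prescribe practical feature counts. They reduce the cost of storing, updating and evaluating the surrogate, but still require exact acquisition maximization. Theorem 3 concerns anytime cumulative regret of UCB on periodic grids. It does not address best-query regret, general finite-landmark Nyström maps, or $\nu=2$. We also leave open whether $\Gamma^2$ in Theorem 1(a) can be reduced to $\Gamma$.

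## A MATHEMATICAL APPENDIX

### A.1 Proof of Theorem 1

Set $s=\lceil4\Gamma\rceil+2$ and $\kappa=\alpha/(5\sqrt{s\ell})$. For $a,b\in\mathbb R^{\mathcal X}$, write

$$\|a\|^2=a^\top Ka,\qquad\mathcal E(a,b)=a^\top(\tilde K-K)b.$$

Let $\|a\|_s$ be the infimum of $\sum_j\|a_j\|$ over finite decompositions $a=\sum_ja_j$ into $s$-sparse vectors. Write $e_x$ for the coordinate vector at $x$, and $\bar c=\sum_{i\le t}c_ie_{x_i}$ for $c\in\mathbb R^t$.

Call the map **faithful** if $|\mathcal E(a,a)|\le\kappa\|a\|^2$ for every $2s$-sparse $a$. Polarization and rescaling then give $|\mathcal E(a,b)|\le\kappa\|a\|\|b\|$ for $s$-sparse $a,b$. By bilinearity,

$$|\mathcal E(a,b)|\le\kappa\|a\|_s\|b\|_s\qquad\text{for all }a,b.\tag{9}$$

#### A.1.1 Sparse Decomposition of Residuals

**Lemma 2.** *Suppose $I_t\le\Gamma$. For every $x\in\mathcal X$, $z\in\mathbb R$ and $c\in\mathbb R^t$, the vector $v=ze_x+\bar c$ satisfies $\|v\|_s^2\le\|v\|^2+\lambda|c|^2$.*

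*Proof.* Draw $D\subseteq\{1,\dots,t\}$ with probability proportional to $\det(K_D/\lambda)$, where $K_D$ is the corresponding principal submatrix of $K_t$. Let $\xi_i$ be the residual of $e_{x_i}$ after $\|\cdot\|$-projection onto the span of $\{e_{x_j}:j\in D\}$, with $\xi_i=0$ for $i\in D$. Put $\Xi=\sum_i\|\xi_i\|^2/\lambda$.

For $i\notin D$, we have $\|\xi_i\|^2\det K_D=\det K_{D\cup\{i\}}$. Summing over $D$ and $i$ gives $\mathbb E\Xi=\mathbb E|D|$. Differentiating the identity $\sum_Dz^{|D|}\det(K_D/\lambda)=\det(\mathbf I+zK_t/\lambda)$ gives

$$\mathbb E|D|=\operatorname{tr}\bigl(K_t(K_t+\lambda\mathbf I)^{-1}\bigr)\le2I_t.$$

We can therefore fix $D$ with $|D|+\Xi\le4\Gamma$.

Write $v=v_0+\sum_ic_i\xi_i$, where $v_0$ is supported on $x$ and the points indexed by $D$. Terms with $|c_i|\|\xi_i\|=0$ are $s$-sparse null vectors and affect neither seminorm, so discard them. If no terms remain, the claim is immediate.

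Otherwise, sample $m=\lfloor\Xi\rfloor+1$ independent indices with probabilities $p_i\propto|c_i|\|\xi_i\|$. Let $\hat v$ be $v_0$ plus the average of the sampled vectors $c_i\xi_i/p_i$. Then $\mathbb E\hat v=v$, and $\hat v$ has at most $|D|+1+m\le s$ nonzero entries. Hence

$$\|v\|_s^2\le\mathbb E\|\hat v\|^2\le\|v\|^2+\frac1m\Bigl(\sum_i|c_i|\|\xi_i\|\Bigr)^2\le\|v\|^2+\lambda|c|^2.\qquad\square$$

#### A.1.2 Faithful Maps Preserve the Posterior

Condition on a faithful map, and consider times with $I_t\le\Gamma$.

**Variances.** The exact variance $\sigma_t^2(x)$ is the minimum of

$$Q(c)=\|e_x-\bar c\|^2+\lambda|c|^2.$$

Likewise, $\tilde\sigma_t^2(x)$ is the minimum of $\tilde Q(c)=Q(c)+\mathcal E(e_x-\bar c,e_x-\bar c)$. Lemma 2 and Eq. (9) give $|\tilde Q-Q|\le\kappa Q$, which proves the second part of Eq. (5).

Let $c=(\tilde K_t+\lambda\mathbf I)^{-1}(\tilde k(x_i,x))_i$ be the minimizer of $\tilde Q$, and put $v=e_x-\bar c$. Then

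$$\|v\|_s^2\le Q(c)\le\frac{1+\kappa}{1-\kappa}\sigma_t^2(x)\le3\sigma_t^2(x).\tag{10}$$

**Means.** Let $w_t=(K_t+\lambda\mathbf I)^{-1}(y_i)_{i\le t}$. Since $\tilde\mu_t(x)=c^\top(K_t+\lambda\mathbf I)w_t$, adding and subtracting $\tilde K_t$ gives

$$\tilde\mu_t(x)=e_x^\top\tilde K\bar w_t-\mathcal E(\bar c,\bar w_t)=\mu_t(x)+\mathcal E(v,\bar w_t).\tag{11}$$

Fix an $s$-sparse $u$ with $\|u\|=1$, and let $B_t$ be the lower triangular Cholesky factor of $K_t+\lambda\mathbf I$. Define

$$Z=B_t^{-1}(y_i)_{i\le t},\qquad h=B_t^{-1}\bigl(\mathcal E(u,e_{x_i})\bigr)_{i\le t}.$$

The factors are nested, so $Z_i$ and $h_i$ do not depend on $t\ge i$. The coefficient $h_i$ depends only on $x_1,\dots,x_i$. The variable $Z_i$ is the standardized innovation of the exact GP, so it is standard normal given the past and $x_i$.

We have $\mathcal E(u,\bar w_t)=\sum_{i\le t}h_iZ_i$. Whenever $I_t\le\Gamma$, Lemma 2 and Eq. (9) also give

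$$\sum_{i\le t}h_i^2=\sup_{a\in\mathbb R^t\setminus\{0\}}\frac{\mathcal E(u,\bar a)^2}{\|\bar a\|^2+\lambda|a|^2}\le\kappa^2.$$

Apply Ville's inequality to $\exp\sum_{i\le t}(\vartheta h_iZ_i-\vartheta^2h_i^2/2)$ with $\vartheta=z/\kappa$. The probability that $\mathcal E(u,\bar w_t)>\kappa z$ at some time with $I_t\le\Gamma$ is at most $e^{-z^2/2}$.

For each of the at most $N^s$ supports, take a $1/2$-net of the unit sphere, modulo null vectors, of size at most $5^s$. Null vectors do not affect $\mathcal E$, by Eq. (9). With $z=\sqrt{2s\ell}$, a union bound shows that, with probability at least $1-\delta$,

$$|\mathcal E(u,\bar w_t)|\le2\kappa z\|u\|$$

for all $s$-sparse $u$ and all such times. Equations (10) and (11) now give

$$|\tilde\mu_t(x)-\mu_t(x)|\le2\kappa z\|v\|_s\le2\sqrt6\,\kappa\sqrt{s\ell}\,\sigma_t(x)\le\alpha\sigma_t(x).$$

#### A.1.3 Both Maps Are Faithful

Almost surely, both maps annihilate the null space of $K$. It therefore suffices to show $|\mathcal E(a,a)|\le\kappa/2$ on a $1/4$-net of the unit sphere of each support of size at most $2s$. Together these nets have at most $(9N)^{2s}$ points.

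For the sample-path map and $\|a\|=1$, the variable $a^\top\tilde Ka$ has law $\chi_r^2/r$. Each net point fails with probability at most $2e^{-r\kappa^2/32}$. Thus $r\ge Cs\ell/\kappa^2$ makes the map faithful with probability at least $1-\delta$, proving (a).

For the octave map, put $F_a(\omega)=\sum_xa_xe^{2\pi\mathrm i\,\omega\cdot x}$, so that $\|a\|^2=\int|F_a|^2dS$. We claim that every $2s$-sparse $a$ satisfies

$$|F_a(\omega)|^2\le Cs\,2^{2\nu m}\|a\|^2\qquad(\omega\in O_m).\tag{12}$$

Since $F_a$ is $n\mathbb Z^d$-periodic, we may assume that $\omega$ lies in the frequency cube $A=\{|\omega|_\infty\le2^m\}$, including when $m=M$. The exponentials indexed by the support of $a$ span a translation-invariant space whose restriction to $A$ has dimension at most $2s$. The squared moduli of an $L^2(A)$-orthonormal basis sum to a function with integral at most $2s$. Hence some $\omega_1\in A$ satisfies

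$$|G(\omega_1)|^2\le\frac{2s}{|A|}\int_A|G|^2$$

for every $G$ in that space. Taking $G=F_a(\cdot+\omega-\omega_1)$ and using the lower bound in Eq. (4),

$$|F_a(\omega)|^2\le2s\,2^{-md}\int_{|\omega'|_\infty\le3\cdot2^m}|F_a(\omega')|^2d\omega'\le Cs\,2^{2\nu m}\|a\|^2.$$

This proves Eq. (12).

The tail bound in Eq. (4) gives $S(O_m)\le C2^{-2\nu m}$. For $\|a\|=1$, it follows that

$$a^\top\tilde Ka=\sum_{m,j}\frac{S(O_m)}q|F_a(\omega_{mj})|^2$$

has mean one and independent summands in $[0,Cs/q]$. By the Chernoff bound, each net point fails with probability at most $2e^{-cq\kappa^2/s}$. Thus $q\ge Cs^2\ell/\kappa^2$ suffices, proving (b). $\square$

### A.2 Proof of Lemma 1

For a power of two $\rho\le1/4$, partition $[0,1)^d$ into cells of side $\rho$, and ignore cells that miss $\mathcal X$. A family of cells is **separated** if their closures are pairwise disjoint.

#### A.2.1 Independent Fluctuations in Separated Cells

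**Lemma 3.** *There is a constant $c_1\in(0,1]$ with the following property. For every separated family, the cell maxima of $f$ have the joint law of $(m_Q+c_1\rho^\nu Z_Q)_Q$, where the $Z_Q$ are i.i.d. standard normal and independent of $(m_Q)_Q$.*

*Proof.* Fix a smooth function equal to one on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. Its rescaled copies $\psi_Q$ have disjoint supports. For $g=\sum_Qz_Q\psi_Q$ and the integer $j=\lceil\nu+d/2\rceil$, Plancherel's identity gives

$$\int(1+\rho|\omega|)^{2j}|\hat g|^2d\omega\le C\rho^d|z|^2.$$

Since $1+|\omega|\le(1+\rho|\omega|)/\rho$, it follows that $\int(1+|\omega|)^{2\nu+d}|\hat g|^2d\omega\le C\rho^{-2\nu}|z|^2$. Fourier inversion, Cauchy–Schwarz and Eq. (4) yield

$$\Bigl(\sum_xa_xg(x)\Bigr)^2\le C\rho^{-2\nu}|z|^2\|a\|^2.$$

Maximizing over unit $z$ shows that $K\succeq c_1^2\rho^{2\nu}\sum_Q\psi_Q\psi_Q^\top$. We can therefore write $f=f'+c_1\rho^\nu\sum_QZ_Q\psi_Q$ with $f'$ independent of the $Z_Q$. Take $m_Q$ to be the maximum of $f'$ on $Q\cap\mathcal X$. $\square$

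**Lemma 4.** *Let $p\ge1$, and consider at most $e^p$ independent unit-variance Gaussian variables with arbitrary means.*

*(a) With probability at least $1-2e^{-p}$, at most $Cp$ of them are within $p^{-1/2}$ of their maximum.*

*(b) The two largest are within $\zeta$ of each other with probability at most $3\zeta\sqrt p+e^{-p}$.*

*Proof.* Let $\bar\Phi$ be the standard Gaussian tail. Its hazard rate is at most $3\sqrt p$ on $(-\infty,2\sqrt p]$, and $\bar\Phi(2\sqrt p)\le e^{-2p}$. Consequently, for all $z$ and $\zeta\ge0$,

$$\bar\Phi(z-\zeta)\le e^{3\zeta\sqrt p}\bigl(\bar\Phi(z)+e^{-2p}\bigr).\tag{13}$$

For (a), assume there are more than $p$ variables, and choose $v$ so that the expected number above $v$ is $p$. The maximum exceeds $v$ except with probability $e^{-p}$. By Eq. (13), the expected number above $v-p^{-1/2}$ is at most $e^3(p+1)$. A Chernoff bound completes the proof.

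For (b), denote the variables by $Y_i$ and apply Eq. (13) to each, conditionally on the others:

$$1=\sum_i\Pr\Bigl(Y_i>\max_{j\ne i}Y_j\Bigr)\le e^{3\zeta\sqrt p}\Bigl[\sum_i\Pr\Bigl(Y_i>\max_{j\ne i}Y_j+\zeta\Bigr)+e^{-p}\Bigr].$$

The last sum is the probability that the top gap exceeds $\zeta$. $\square$

#### A.2.2 Counting Information

At each scale, the cells split into $2^d$ separated families according to the parities of their indices. Apply Lemmas 3 and 4(a), with $p=CL$, to these families at the $O(L)$ dyadic scales $\rho\in[T^{-1/(2\nu)},1/4]$. With probability at least $1-\delta$,

$$\{x:\Delta(x)\le c_1\rho^\nu/\sqrt p\}\ \text{ meets at most }CL\text{ cells of side }\rho\tag{14}$$

at all these scales. The rest of the argument is deterministic.

Rounds with $\sigma_{i-1}(x_i)\le T^{-1/2}$ contribute at most $1/(2\lambda)$ to Eq. (1). Divide the other rounds into $O(L)$ groups according to $\sigma_{i-1}(x_i)\in(u/2,u]$, where $u\in(T^{-1/2},1]$ is a power of two.

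Fix a group. Its gaps are at most $bu$. Let $\rho$ be the smallest power of two with $c_1\rho^\nu/\sqrt p\ge bu$. Then

$$T^{-1/(2\nu)}\le\rho\le C(bu\sqrt L)^{1/\nu}.$$

The group's queries lie in $CL$ cubes of side $\rho$. This follows from Eq. (14) if $\rho\le1/4$ and is trivial otherwise. Cover these cubes by $CL(b^2L)^{d/(2\nu)}$ smaller cubes of side $\rho'=c_2u^{1/\nu}$, with $c_2\le1$ chosen below.

On a small cube, approximate $f$ by the degree-$\lfloor\nu\rfloor$ Taylor polynomial of its component with frequencies $|\omega|\le1/\rho'$. The pointwise variance of the remainder is at most

$$C\int\min\bigl\{1,(\rho'|\omega|)^{2\lfloor\nu\rfloor+2}\bigr\}\,S(d\omega)\le C\rho'^{\,2\nu},$$

as follows by summing the tail bound in Eq. (4) over dyadic shells. Now project the function values orthogonally onto the span of the Taylor coefficients. This writes the Gram matrix of the group's $m$ queries in the cube as $K'+K''$. Both terms are positive semidefinite, $K'$ has rank at most $C$ and trace at most $T$, and $\operatorname{tr}K''\le Cc_2^{2\nu}mu^2$.

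Let $X$ be the contribution of these $m$ rounds to Eq. (1). Their variances exceed $u^2/4$, so $X\ge cmu^2$. Omitting all other observations only increases their variances, so

$$X\le\tfrac12\log\det\bigl(\mathbf I+(K'+K'')/\lambda\bigr)\le CL+\frac{\operatorname{tr}K''}{2\lambda}\le CL+\frac X2$$

for a sufficiently small constant $c_2$. Thus $X\le CL$. Summing over small cubes and groups proves Lemma 1. $\square$

### A.3 Proof of Theorem 2

Set $\alpha=1/(4\beta_T)$ and $b=5\sqrt{\beta_T}$, noting that $1\le\beta_t\le CL$. Let $\Gamma=CL^{3+d/\nu}$ dominate the bound in Lemma 1 for this $b$. The stated $q$ satisfies Theorem 1(b).

Exact posterior errors are Gaussian, and $(1-2\alpha)^2\beta_t\ge\beta_t-1$. A union bound therefore gives

$$|f(x)-\mu_{t-1}(x)|\le(1-2\alpha)\sqrt{\beta_t}\,\sigma_{t-1}(x)\qquad(x\in\mathcal X,\ t\le T)\tag{15}$$

except with probability $\sqrt e\,\delta$. Equation (15) and the conclusions of Theorem 1 and Lemma 1 hold together with probability at least $1-5\delta$.

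On this event, we prove $I_t\le\Gamma$ by induction from $I_0=0$. Suppose $I_{t-1}\le\Gamma$. For every $i\le t$, Eqs. (5) and (15) give

$$0\le\tilde\mu_{i-1}(x)+\sqrt{\beta_i}\,\tilde\sigma_{i-1}(x)-f(x)\le2\sqrt{\beta_i}\,\sigma_{i-1}(x).$$

The selection rule then implies $\Delta(x_i)\le2\sqrt{\beta_i}\,\sigma_{i-1}(x_i)$. Lemma 1 gives $I_t\le\Gamma$, completing the induction.

Since $\sigma_{i-1}\le1$, Eq. (1) gives $\sum_{i\le t}\sigma_{i-1}^2(x_i)\le C\Gamma$. By Cauchy–Schwarz, $R_t\le C\sqrt{tL\Gamma}$, which is Eq. (7).

In the no-repeat version, either an optimum has been queried by time $t$ and $s_t=0$, or $x^*$ was eligible in all of the first $t$ rounds. In the second case the same argument applies, and $s_t\le R_t/t$. $\square$

### A.4 Proof of Theorem 3

Put $P=T^\eta$ and $\tau=\sqrt T$. Write $X\lessapprox Y$ if $X\le P^CY$ for an absolute exponent $C$ and all sufficiently large $T$. Let $u(x)$ be the sup-norm distance from $x$ to $x^*$ on the torus. Abbreviate $u_t=u(x_t)$ and $\Delta_t=\Delta(x_t)$.

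#### A.4.1 High-Probability Events

With probability $1-o(1)$,

$$u(x)^\nu/P\le\Delta(x)\le Pu(x)^\nu\qquad(x\in\mathcal X).\tag{16}$$

For the upper bound, optimality of $x^*$ gives

$$\Delta(x^*+h)\le2f(x^*)-f(x^*+h)-f(x^*-h).$$

At a fixed center, this second difference has variance at most $C\int\min\{1,|\omega|^4|h|^4\}\,dS\le C|h|^{2\nu}$, because $\nu<2$. A union bound over centers and increments proves the claim.

For the lower bound, fix a scale $\rho$. Independently of $f$, mark each cell with probability $1/2$, and keep the marked cells that have no marked neighbor. The resulting family is separated and contains any given separated pair with probability at least $c$. Apply Lemmas 3 and 4(b) to this family, with $p=\log(NT)$ and $\zeta=P^{-1/2}$. The probability that some two separated cells both contain points with gap at most $c_1\zeta\rho^\nu$ is at most $C(\zeta\sqrt p+e^{-p})$.

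This probability sums to $o(1)$ over the dyadic scales $\rho\ge1/(6n)$. For $x\ne x^*$, choose $\rho\in(u(x)/6,u(x)/3]$. The cells of $x$ and $x^*$ are then separated, which proves Eq. (16).

With probability $1-o(1)$, we also have

$$\max_x|f(x)|\le P,\qquad|\varepsilon_t|\le P,\qquad\Bigl|\sum_{i\le t}\varepsilon_i\Bigr|\le P\sqrt t\qquad(t\le T).$$

Finally, for any sequence $z_i$ that is predictable conditionally on $f$, Ville's inequality gives

$$\sum_{i\le t}(2\varepsilon_iz_i-z_i^2)\le2\lambda\log T\qquad(t\le T)\tag{17}$$

except with probability $1/T$. We apply this to two sequences specified below.

Work on all these events, and suppose for contradiction that $R_t\le P\sqrt t$ for every $t\le T$. Define

$$H=1+\sum_{t\le T}\Delta_t^2,\qquad W=\sum_{t\le T}\Delta_tu_t^2,\qquad G=\sum_{t\le T}u_t^2.$$

#### A.4.2 The Fit Improves Little on a Constant

Put $l_t=\tilde\sigma_{t-1}^2(x_t)/\lambda$. Regularity gives $l_t\le P^2/\lambda$ and $\sum_t\log(1+l_t)\le r\log(1+TP^2/\lambda)$. Thus

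$$\sum_{t\le T}l_t\lessapprox1.\tag{18}$$

The vector $\hat\theta_t$ minimizes

$$J_t(\theta)=\sum_{i\le t}\bigl(y_i-\theta^\top\phi(x_i)\bigr)^2+\lambda|\theta|^2.$$

Comparison with $\theta=0$ gives $|\hat\theta_t|\lessapprox\sqrt t$. Let $\theta_1$ represent the constant function one, with $|\theta_1|\le P$. The normal equations give

$$\sum_{i\le t}\bigl(y_i-\tilde\mu_t(x_i)\bigr)=\lambda\theta_1^\top\hat\theta_t.$$

The maximum of $\tilde\mu_t$ is at least its average over past queries. The assumed regret bound therefore implies $f^*-\max_x\tilde\mu_t(x)\lessapprox t^{-1/2}$.

Let $m_t=\tilde\mu_{t-1}(x_t)-f^*$, with negative part $m_t^-$. The UCB rule gives $m_t^-\lessapprox\sqrt{l_t}+t^{-1/2}$, which also holds at $t=1$ because $|f^*|\le P$. By Eq. (18),

$$\sum_{t\le T}(m_t^-)^2\lessapprox1.\tag{19}$$

We next use the ridge regression identity (Zhdanov & Kalnishkan, 2013)

$$\min_\theta J_t(\theta)=\sum_{i\le t}\frac{(y_i-\tilde\mu_{i-1}(x_i))^2}{1+l_i}.$$

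Both sides equal $\lambda y^\top(\tilde K_t+\lambda\mathbf I)^{-1}y$, the right side by Cholesky factorization. With $v_i=y_i-f^*=\varepsilon_i-\Delta_i$, the $i$th summand equals

$$v_i^2-\frac{l_iv_i^2}{1+l_i}+\frac{m_i^2-2\varepsilon_im_i}{1+l_i}+\frac{2\Delta_im_i}{1+l_i}.$$

The sum of the second terms is at least $-P^C$, by Eq. (18). The sum of the third terms is at least $-2\lambda\log T$, by Eq. (17) with $z_i=m_i/(1+l_i)$. The sum of the fourth terms is at least $-P^C\sqrt H$, by Eq. (19) and Cauchy–Schwarz. Hence

$$\min_\theta J_t(\theta)\ge\sum_{i\le t}v_i^2-P^C\sqrt H\qquad(t\le T).\tag{20}$$

We compare this with two particular fits.

First, $J_t(f^*\theta_1)\le\sum_{i\le t}v_i^2+P^C$. Since $J_t(\theta)-\min J_t\ge\lambda|\theta-\hat\theta_t|^2$, Eq. (20) gives

$$|\hat\theta_t|\lessapprox H^{1/4}\qquad(t\le T).\tag{21}$$

Second, define

$$w(x)=P^{-2}\sum_{j\le d}\bigl(1-\cos2\pi(x^{(j)}-x^{*(j)})\bigr).$$

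We have $u(x)^2\lessapprox w(x)$, and Eq. (16) gives $0\le w\le\Delta/2$ for large $T$. By regularity, $f^*-w$ has a coefficient vector $\theta$ with $|\theta|\lessapprox1$. Equation (17) with $z_i=w(x_i)$ yields

$$J_T(\theta)=\sum_i\bigl(v_i+w(x_i)\bigr)^2+\lambda|\theta|^2\le\sum_iv_i^2-\sum_i\Delta_iw(x_i)+P^C.$$

Together with Eq. (20), this proves

$$W\lessapprox\sqrt H.\tag{22}$$

#### A.4.3 The Acquisition Rule Gives a Contradiction

Put $a=\nu/2\in(0,1)$ and $\chi=2(1-a)/(2-a)\in(0,1)$. Equation (16) and Hölder's inequality give

$$H\le1+P\sum_t\Delta_tu_t^{2a}\le1+PR_T^{1-a}W^a,$$

$$G\le P\sum_t\Delta_tu_t^{2(1-a)}\le PR_T^aW^{1-a}.$$

Substituting $R_T\le P\tau$ and Eq. (22) into the first inequality gives $H\lessapprox\tau^{1-a}H^{a/2}$, so $H\lessapprox\tau^\chi$. Since $a+(1-a)\chi/2=1-\chi/2$, the second inequality and Eq. (21) give

$$G\lessapprox\tau^{1-\chi/2},\qquad\max_{t\le T}|\hat\theta_t|\lessapprox\tau^{\chi/4}.\tag{23}$$

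At most $36G$ rounds have $u_t>1/6$, which is less than $T/2$ for small $\eta$ and large $T$. By Eq. (18), some round $t$ therefore satisfies both $u_t\le1/6$ and $\tilde\sigma_{t-1}(x_t)\lessapprox1/\tau$.

Fix this round. Put $\psi=\sqrt\lambda\,V_{t-1}^{-1/2}\phi$, so that $\tilde\sigma_{t-1}=|\psi|$, and let $D=|\partial_1\psi(x_t)|$. The function $\sin2\pi(x^{(1)}-x^{*(1)})$ has derivative at least $\pi$ at $x_t$. It has a coefficient vector $\theta$ with $\theta^\top V_{t-1}\theta\lessapprox1+G$. By Cauchy–Schwarz and Eq. (23),

$$\tau^{-1/2+\chi/4}\lessapprox D.\tag{24}$$

Choose a multiple $z$ of $1/n$ within a factor of two of $\tau^{-1/2-\chi/8}$. This is possible because $n\ge T$. Let $x^\pm\in\mathcal X$ be obtained by shifting the first coordinate of $x_t$ by $\pm z$. Regularity and Taylor's theorem give

$$\tilde\sigma_{t-1}(x^+)+\tilde\sigma_{t-1}(x^-)\ge|\psi(x^+)-\psi(x^-)|\ge2zD-Pz^2,$$

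$$\tilde\mu_{t-1}(x^+)+\tilde\mu_{t-1}(x^-)\ge2\tilde\mu_{t-1}(x_t)-P|\hat\theta_{t-1}|z^2.$$

Neither $x^+$ nor $x^-$ has a larger acquisition value than $x_t$. Since $\beta_t\ge1$, it follows that

$$D\le\frac{\tilde\sigma_{t-1}(x_t)}z+P\bigl(1+|\hat\theta_{t-1}|\bigr)z\lessapprox\tau^{-1/2+\chi/8}.$$

Comparison with Eq. (24) gives $T^{\chi/16}\le T^{C\eta}$ for an absolute $C$. This is false when $\eta$ is a sufficiently small multiple of $\chi$. $\square$

### A.5 Proofs of Corollary 1 and Theorem 4

#### A.5.1 Proof of Corollary 1

The $r$th largest atom of $S$ has mass between $cr^{-1-2\nu/d}$ and $1/r$. By Eq. (4), a Mercer truncation of sufficiently large rank therefore contains every frequency with

$$|\omega|\le R:=cr^{1/(2\nu+d)},\tag{25}$$

and none with $|\omega|>r^C$. It is consequently $r^C$-regular, after increasing $C$.

Ordinary random Fourier features have all frequencies bounded by $r^{1/\nu}$, except with probability $C/r$. Except with probability $Ce^{-cr}$, they also include the zero frequency and each coordinate unit frequency up to sign. The required coefficient vectors then have norm $O(\sqrt r)$. For $r\ge r_0$, the map is thus $r^C$-regular with probability at least $0.9$.

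In both cases, take $\eta'=\eta/C$ and apply Theorem 3 conditionally on the map. $\square$

#### A.5.2 Proof of Theorem 4

Use $\alpha$, $b$ and $\Gamma$ from Appendix A.3.

**Quadratic growth.** Let $\varphi(x)\in\mathbb R^{2d}$ list the functions $\cos2\pi x^{(j)}$ and $\sin2\pi x^{(j)}$. By Eq. (4), we can write $f=f'+cZ^\top\varphi$, with $Z$ standard normal and independent of $f'$. The function $\Psi(z)=\max_x[f'(x)+cz^\top\varphi(x)]$ is convex and Lipschitz. For a coordinate vector $e_j$, define

$$D_j(v)=\Psi(Z+ve_j)+\Psi(Z-ve_j)-2\Psi(Z)\ge0.$$

Gaussian smoothing of a Lipschitz function has bounded second derivatives, so $\mathbb ED_j(v)\le Cv^2$. Evaluating the two shifted maxima at $x$ and $x^*$, in the appropriate order, gives

$$cv\,|\varphi_j(x)-\varphi_j(x^*)|\le D_j(v)+\Delta(x).$$

By Markov's inequality, with probability at least $1-\delta$ we have $D_j(v)\le CLv^2/\delta$ for all $j$ and all dyadic $v\in[1/T,1]$. When $\Delta(x)\le1$, choose the smallest such $v$ with $v^2\ge\Delta(x)$. We obtain

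$$\operatorname{dist}(x,x^*)^2\le C(L/\delta)^2\bigl(\Delta(x)+T^{-2}\bigr).\tag{26}$$

For $\Delta(x)>1$, the same inequality is trivial.

**Correcting the residual at the optimum.** Write $f=g+h$, where $g\sim\mathrm{GP}(0,\tilde k)$ and $h$ is the independent discarded component. By Eq. (25), the frequencies of $h$ exceed $R$ in norm. Define

$$h_0(x)=h(x^*)+\sum_{j\le d}\frac{\partial_jh(x^*)}{2\pi}\sin2\pi(x^{(j)}-x^{*(j)}),\qquad h_1=h-h_0.$$

For $|\omega|\ge1$ and $z\in[-1/2,1/2]^d$,

$$\Bigl|e^{2\pi\mathrm i\,\omega\cdot z}-1-\mathrm i\sum_j\omega_j\sin2\pi z_j\Bigr|\le C|\omega|^2|z|^2.$$

Also, $\int_{|\omega|>R}|\omega|^4dS\le CR^{4-2\nu}$, because $\nu>2$. Take a Gaussian union bound over all possible pairs $(x^*,x)$. With probability at least $1-\delta$, the function $h_0$ has a coefficient vector $\theta_0$ satisfying $|\theta_0|\le C\sqrt LR^{2-\nu}$, and $|h_1(x)|\le C\sqrt LR^{2-\nu}\operatorname{dist}(x,x^*)^2$ for every $x$.

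Put $\zeta=C(L/\delta)^2\sqrt LR^{2-\nu}$. By Eq. (26),

$$|\theta_0|\le\zeta,\qquad h_1(x^*)=0,\qquad|h_1(x)|\le\zeta\bigl(\Delta(x)+T^{-2}\bigr).\tag{27}$$

**Confidence and induction.** Write $\tilde\mu_{t-1}(x)=\sum_{i<t}c_iy_i$, with the weights from Appendix A.1.2. Conditional on $h$ and the history, $g(x)$ is Gaussian with mean $\sum_{i<t}c_i(y_i-h(x_i))$ and variance $\tilde\sigma_{t-1}^2(x)$. As in Eq. (15), all its standardized errors are at most $(1-2\alpha)\sqrt{\beta_t}$, except with probability $\sqrt e\,\delta$.

The weights satisfy $|\phi(x)-\sum_ic_i\phi(x_i)|^2+\lambda|c|^2=\tilde\sigma_{t-1}^2(x)$. Cauchy–Schwarz therefore gives

$$|f(x)-\tilde\mu_{t-1}(x)|\le\bigl((1-2\alpha)\sqrt{\beta_t}+A_{t-1}\bigr)\tilde\sigma_{t-1}(x)+|h_1(x)|,$$

where

$$A_t=|\theta_0|+\Bigl(\lambda^{-1}\sum_{i\le t}h_1(x_i)^2\Bigr)^{1/2}.$$

For a sufficiently large exponent in $r\ge(L/\delta)^C$, we have $\zeta\le1/2$ and $C\zeta\sqrt{L\Gamma}\le\alpha$. In particular, $A_0\le\alpha$.

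Suppose $A_{t-1}\le\alpha$. Since $\tilde K\preceq K$, we have $\tilde\sigma\le\sigma$. The UCB rule and Eq. (27) then give, for all $i\le t$,

$$\Delta(x_i)\le2\sqrt{\beta_i}\,\sigma_{i-1}(x_i)+\tfrac12\bigl(\Delta(x_i)+T^{-2}\bigr).$$

This implies Eq. (6) with $b=5\sqrt{\beta_T}$. On the event of Lemma 1, we obtain $I_t\le\Gamma$ and hence $\sum_{i\le t}\Delta(x_i)^2\le CL\Gamma$. Equation (27) now gives $A_t\le C\zeta\sqrt{L\Gamma}\le\alpha$, completing the induction.

Cauchy–Schwarz yields Eq. (7). The total failure probability is at most $(3+\sqrt e)\delta\le5\delta$. $\square$
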